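\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\QAC}{\ensuremath{\mathbf{QAC}^0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cube}[1]{\{\pm1\}^{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\sign}{sign}
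\DeclareMathOperator{\Var}{Var}

\title{Many-Output $\mathrm{QAC}^0$ Circuits:\\ Concentration, List Decoding and Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\QAC\ circuits are constant-depth, polynomial-size circuits of one-qubit gates and Toffoli gates of any width. Dong, Ou and Yao gave a subexponential-time agnostic learner for linear-size \QAC\ channels with polylogarithmically many outputs, and asked whether more outputs can be allowed. We study circuits with polynomially many gates and outputs, and with ancillas initialized to zero. We prove the following.
\begin{itemize}
\item A product projector conjugated by a \QAC\ circuit commutes with $\sum_ic_iZ_i$ up to $\polylog(n)\cdot\|c\|_2$ in operator norm. In particular, \QAC\ states obey the standard quantum limit up to a polylogarithmic factor.
\item Suppose that an arbitrary channel has Choi fidelity at least $1/\polylog(n)$ with a \QAC\ channel. In quasipolynomial time we find a short list of predictors for the one-qubit output marginals of the \QAC\ channel on random product inputs. For one of them, the mean squared error \emph{summed over all outputs} is $\polylog(n)$.
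\item For accuracy $1/\polylog(n)$, we give quasipolynomial-time improper agnostic learners for many-output \QAC\ functions on uniform inputs, where a prediction must match the entire output string, and for \emph{diagonal} \QAC\ unitaries and their phase states.
\end{itemize}
The starting point is the recent localization theorem for \QAC. We do not obtain an agnostic learner for general non-diagonal \QAC\ unitaries.
\end{abstract}

\tableofcontents

\section{Introduction}

The class \QAC\ is a basic model of shallow quantum computation in which light cones give no control: one gate may touch every qubit. Its single-output theory has recently changed a great deal. After the Pauli-degree bounds of \cite{NPVY,ADOY,DOY} for circuits with limited ancillas, OpenAI \cite{OAI} proved that parity is not in \QAC. Jeronimo \cite{Jer} then proved an analogue of the Linial--Mansour--Nisan theorem. A channel, however, may have as many outputs as inputs. This paper is about the joint behaviour of these outputs.

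\paragraph{Concentration}
An operator of Pauli degree $k$ changes Hamming weight by at most $k$. The degree bound of Dong, Ou and Yao \cite{DOY} therefore limits how far an evolved output measurement can move the weight. The limit is $\tilde O(N^{1-2^{-d}})$ at depth $d$ on $N$ qubits. The localization theorems \cite{OAI,Jer} give much stronger limits when the initial weight is zero. Learning from random inputs requires control in the middle of the spectrum, at the scale of a sum of independent bits. For gates of bounded width, concentration at this scale is well known (see \cite{AM}), and it rests on light cones.

\paragraph{Agnostic Learning with Many Outputs}
An agnostic learner receives arbitrary data and must fit it almost as well as the best member of a class \cite{KSS}. Wadhwa, Lewis, Kashefi and Doosti \cite{WLKD} introduced the version for channels. The learner of \cite{DOY} estimates the low-degree part of the Choi matrix, and so does its extension to single-output circuits of polynomial size \cite{GMV}. With many outputs this part can be negligible, as it is for the identity channel. The first open problem of \cite{DOY} asks to remove the restriction on the outputs, and the third asks about states.

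When the data come exactly from a circuit, one can learn each output to inverse-polynomial accuracy and combine the results, as in \cite{HLB,VH}. With corrupted data this breaks down. Separate estimates can each be off by a constant, so their total squared error grows linearly with the number of outputs.

\paragraph{List Decoding}
If most of the data may be corrupt, the natural goal is a short list that contains one accurate answer \cite{CSV}. Algorithms for list-decodable regression \cite{KKK,RY} rely on anticoncentration of the features. Low-degree polynomials on the cube lack this property, since $1+x_1$ vanishes on half of the inputs. Robust statistics has also been applied to agnostic tomography of product states \cite{ADKL}. We show that a Lipschitz property of \QAC\ can replace both anticoncentration and independence. Table~\ref{tab} compares the results.

\begin{table}[tb]
\centering\small
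\begin{tabular}{|l|l|l|l|l|}
\hline
&\textbf{Object}&\textbf{Outputs}&\textbf{Model}&\textbf{Time}\\\hline
\cite{DOY}&linear-size channel&$\polylog n$&agnostic&$2^{\tilde O(n^{1-2^{-d}})}$\\
\cite{GMV}&channel&$1$&agnostic&$2^{O(n^\delta)}$, any $\delta>0$\\
\cite{Jer}&acceptance probability&$1$&realizable&$n^{\polylog n}$\\\hline
This work&marginals on product inputs&$\poly(n)$&list decoding&$n^{\polylog n}$\\
This work&function, exact match&$\poly(n)$&agnostic&$n^{\polylog n}$\\
This work&diagonal unitary, phase state&$n$&agnostic&$n^{\polylog n}$\\\hline
\end{tabular}
\caption{Learning \QAC\ at fixed depth $d$, with constant accuracy or fidelity parameter. All learners are improper, and classical inputs are uniform.}\label{tab}
\end{table}

\subsection{Our Results}

In this subsection the depth is constant, the numbers of gates and outputs are $\poly(n)$, and ancillas start in $\ket0$.

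\subsubsection*{Concentration}

\begin{theorem}[informal of Theorem~\ref{thm:comm}]
For a \QAC\ circuit $U$, a product projector $\Pi$ and real coefficients $c_1,\dots,c_n$,
\[
\Big\|\Big[\sum_ic_iZ_i,\;U^\dagger\Pi U\Big]\Big\|\le\polylog(n)\cdot\Big(\sum_ic_i^2\Big)^{1/2}.
\]
\end{theorem}

For the Hamming weight the bound is $\tilde O(\sqrt n)$ at every depth. The projector onto $\ket+^{\otimes n}$ shows that $\sqrt n$ cannot be improved. It follows that the measured bits of a \QAC\ state have a covariance matrix of norm $\polylog(n)$. Hence the quantum Fisher information of such a state for a collective rotation of $n$ qubits is $\tilde O(n)$, while that of a cat state is of order $n^2$.

\subsubsection*{List Decoding}

\begin{theorem}[informal of Theorem~\ref{thm:channel}]
Let $\Phi$ be any channel whose Choi state has fidelity $\tau\ge1/\polylog(n)$ with that of a \QAC\ channel $\Psi$. From product-state inputs to $\Phi$ and one-qubit measurements, we can compute $O(1/\tau)$ predictors in quasipolynomial time. With probability $0.9$, one of them predicts the one-qubit marginals of $\Psi$ on a random product input with total mean squared error $\polylog(n)$.
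\end{theorem}

Thus the average squared error per output is $\polylog(n)/m$ for $m$ outputs, even if $99\%$ of the data are corrupt. No structural assumption is made on $\Phi$, and $\Psi$ may discard any of its qubits.

The statement is false for circuits with fan-out, whatever the running time. Consider the maps that output a fixed string $w$ when $x_1=1$ and the all-ones string otherwise. All $2^m$ of them agree with the constant map on half of the inputs. No list of size $2^{o(m)}$ approximates them all with total squared error $o(m)$.

\subsubsection*{Agnostic Learning}

\begin{theorem}[informal of Theorems~\ref{thm:fun} and~\ref{thm:phase} and Corollary~\ref{cor:diag}]
For $\ve\ge1/\polylog(n)$, there are quasipolynomial-time improper learners that come within $\ve$ of the optimum for:
\begin{enumerate}
\item many-output functions computed by \QAC\ circuits with bounded error, on uniform inputs, when a prediction is wrong unless every output bit is right;
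\item the states $U\ket+^{\otimes n}$ in fidelity, and the channels $U(\cdot)U^\dagger$ in the normalized Frobenius distance of \cite{DOY}, where $U$ is a diagonal unitary implemented cleanly in \QAC.
\end{enumerate}
\end{theorem}

Earlier agnostic learners for phase states treat, for example, phases given by a decision tree or a DNF \cite{ADGO}. Our class contains $(-1)^{F_1(x)+\dots+F_m(x)}$ for every map $F$ into $\{0,1\}^m$ computed exactly in \QAC. Such a phase need not be concentrated on few Fourier coefficients.

\subsection{Proof Overview}

\paragraph{Concentration}
We build a depth-five circuit that reads $y\in\cube n$ and raises about $(c\cdot y-t)^2$ flags. It turns any eigenvalue $t$ of $\sum_ic_iZ_i$ into the zero of a count, and localization applies there. The design follows the approximate majority circuit of Gretta, Gupta and Joshi \cite{GGJ}, which tests many weak copies of the input and builds on Grier, Morris and Wu \cite{GMW}. We give an exact weighted version and use it to prove a limitation of the model.

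\paragraph{List Decoding}
Let $\mu(x)\in\R^m$ be the mean output on input $x$. The covariance bound implies that the Jacobian of $\mu$ typically has polylogarithmic operator norm. This is a convex condition, so we can impose it on our estimate $g$. Two functions that satisfy it have an almost constant pointwise inner product. Consequently a small fraction of honest samples sees the same error $\mu-g$ as the whole cube does. A concave program finds a direction correlated with this error, and repeated steps reduce the squared error from $m$ to $\polylog(n)$.

\paragraph{Agnostic Learning}
Once $g$ is subtracted, a function with $m$ outputs has polylogarithmic \emph{total} influence. A kernel method then learns the remainder. For phase states we list-decode the $n$ multiplicative derivatives of the phase. They define a Hamiltonian for which the target has low energy, and random columns of its heat kernel span a good approximation of the target.

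\subsection{Summary and Future Work}

Our results allow polynomially many outputs for Boolean functions, for diagonal unitaries, and for the local marginals of every \QAC\ channel on product inputs. They answer the first and third questions of \cite{DOY} only for the stated subclasses. We leave two problems.
\begin{enumerate}
\item Are all \QAC\ unitaries agnostically learnable in quasipolynomial time? Product inputs weight the squared coefficient of a degree-$k$ Pauli operator by $3^{-k}$. To remove this weight, our method would need a version of Theorem~\ref{thm:comm} with non-commuting operator coefficients $c_i$.
\item Can the factor $n^{O(1/\tau)}$ in the list-decoding time be made polynomial in $1/\tau$?
\end{enumerate}

\subsection*{Organization}
Section~\ref{sec:pre} fixes notation and states the results we use. Section~\ref{sec:conc} proves concentration, Section~\ref{sec:list} gives the list decoder, and Section~\ref{sec:agn} gives the agnostic learners. Appendix~\ref{app} explains how the convex programs are solved.

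\section{Preliminaries}\label{sec:pre}

We write $|v|$ and $v\cdot w$ for the Euclidean norm and inner product. For matrices, $\|A\|$ is the operator norm and $\|A\|_F$ is the Frobenius norm. The symbol $[H\ge t]$ denotes a spectral projector of $H$. The depth $d$ is constant. The parameter $s\ge16$ bounds the size of a circuit and its numbers $n,m$ of inputs and outputs. We write $\polylog(s)$ for $(\log s)^{O_d(1)}$. All algorithms are given $d$ and $s$.

\subsection{Analysis of Boolean Functions}

Bits take values $\pm1$, with $+1$ encoded as $\ket0$. For $h,g:\cube n\to\R^m$ let $\ip hg=\E_x[h(x)\cdot g(x)]$, with $x$ uniform, and let $\|h\|_2^2=\ip hh$. Write $h=\sum_S\hat h(S)\chi_S$, with degree parts $h^{=k}$ and $h^{\le k}$. The noise operator $T_\rho$ multiplies $h^{=k}$ by $\rho^k$. Define
\[
\partial_ih(x)=\tfrac12\big(h(x^{i\to1})-h(x^{i\to-1})\big),
\]
and let $\nabla h(x)$ be the $m\times n$ matrix with these columns. Then $\E\|\nabla h\|_F^2=\sum_S|S|\,|\hat h(S)|^2$. We use the seminorm
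\[
\Lip(h)=\big(\E_x\|\nabla h(x)\|^2\big)^{1/2}.
\]

\begin{fact}[$L^1$ Poincar\'e inequality, \cite{BL}]\label{fact:poin}
Every $q:\cube n\to\R$ satisfies $\E|q-\E q|\le\frac\pi2\E|\nabla q|$.
\end{fact}

\begin{fact}[Markov's polynomial inequality]\label{fact:markov}
A real polynomial $q$ of degree at most $D$ satisfies $|q'(0)|\le2D^2\max_{[0,1]}|q|$. Pairing with unit vectors gives the same bound for real matrix polynomials in operator norm.
\end{fact}

\subsection{Error Functions and Distance}

The \emph{overlap} of two distributions is $\ov(P,Q)=\sum_\omega\min(P(\omega),Q(\omega))$. The fidelity of two states is $\|\sqrt\rho\sqrt\sigma\|_1^2$. If they have fidelity $\tau$, then the outcome distributions $P,Q$ of any measurement satisfy
\begin{equation}\label{eq:ov}
\tau\le\Big(\sum\sqrt{PQ}\Big)^2\le\sum\min(P,Q)\sum\max(P,Q)\le2\ov(P,Q).
\end{equation}
We write $\rho_\Phi$ for the Choi state of a channel $\Phi$. For $n\to n$ channels, the normalized Frobenius distance of \cite{DOY} equals $\|\rho_\Phi-\rho_\Psi\|_F$. As in that paper, an improper hypothesis is a matrix and need not represent a channel.

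\subsection{Quantum Circuits}

A \emph{product projector} is a tensor product of one-qubit projectors, some of which may be the identity. A gate is a reflection $I-2\Pi$ about a product projector. This includes a Toffoli gate whose controls test arbitrary one-qubit states. The depth counts layers of gates with disjoint supports, and the size counts gates. One-qubit unitaries are free. A circuit implements a channel by adding ancillas in $\ket0$ and discarding some qubits at the end. It implements a unitary \emph{cleanly} if all ancillas return to $\ket0$.

A \emph{count} is a sum of one-qubit projectors on distinct qubits. The next result is Jeronimo's quantitative form of the localization theorem of \cite{OAI}.

\begin{fact}[{\cite[Theorem 1.4 and Eq.~(1.6)]{Jer}}]\label{fact:loc}
There is $\lambda=\lambda_d(s)=\polylog(s)$, with $\lambda\ge1$, such that every circuit $U$ of depth at most $d$ and size at most $s$ satisfies the following for all integers $k\ge1$.
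\begin{enumerate}
\item For every count $M$ and product projector $\Pi$, we have $\big\|[M\ge k]\,U^\dagger\Pi U\,[M=0]\big\|\le e^{-k/\lambda}$.
\item If $p(x)$ is the probability that a fixed output qubit is measured as $\ket1$ on classical input $x$, then $\sum_{|S|\ge k}\hat p(S)^2\le e^{-k/\lambda}$.
\end{enumerate}
\end{fact}

A \emph{$(d,s)$-sampler} $C$ is a circuit of depth at most $d$ and size at most $s$, with classical input $x\in\cube n$, zero ancillas, and $m$ measured output bits $y\in\cube m$. Its \emph{mean map} is $\mu_C(x)=\E[y\mid x]$. We write $Q_C$ for the law of $(x,y)$ when $x$ is uniform.

\section{Concentration for \texorpdfstring{\QAC}{QAC0} Circuits}\label{sec:conc}

\begin{theorem}\label{thm:comm}
There is $\Lambda=\Lambda_d(s)=\polylog(s)$ such that the following holds. Let $U$ have depth at most $d$ and size at most $s$. Let $F=U^\dagger\Pi U$ for a product projector $\Pi$. Let $H=\sum_{i=1}^nc_iZ_i$ act on $n\le s$ of the qubits, where $c\in\R^n$ and $|c|=1$. Then for all $t\in\R$ and $r>0$,
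\[
\big\|[H\ge t+r]\,F\,[H\le t]\big\|\le6n^{1/4}e^{-r^2/\Lambda},
\qquad\text{and}\qquad\|HF-FH\|\le\Lambda .
\]
\end{theorem}

Since one-qubit gates are free, each $Z_i$ may be replaced by the spin along any axis.

\begin{corollary}\label{cor:state}
In the state $\ket\psi=U\ket{0\cdots0}$, the observable $H$ has variance at most $\Lambda^2$. It differs from its median by at least $r$ with probability at most $144\sqrt n\,e^{-2r^2/\Lambda}$.
\end{corollary}

\begin{proof}
Apply the theorem to $U^\dagger$ and $F=\ket\psi\bra\psi$. The variance is $\|(I-F)HF\|^2\le\|HF-FH\|^2$. The square of the first norm in the theorem is $\Pr[H\ge t+r]\Pr[H\le t]$. Let $t$ be a median, and repeat the argument for $-H$.
\end{proof}

\subsection{A Meter for Linear Forms}

\begin{lemma}\label{lem:meter}
Let $c\in\R^n$ be a unit vector and let $|t|\le\sqrt n$. There is a circuit $V$ of depth $5$ and size $5n$, with $n$ designated flag ancillas, such that $V\ket y\ket{0\cdots0}=\ket y\ket{m_y}$ for every $y\in\cube n$. The number of flags equal to $\ket1$ in $\ket{m_y}$ is binomially distributed, with mean between $(c\cdot y-t)^2/300$ and $(c\cdot y-t)^2$.
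\end{lemma}

\begin{proof}
Choose $\alpha\in(0,\pi/4)$ with $\cos^n2\alpha=1/2$. The bounds $1-nu^2/2\le\cos^nu\le e^{-nu^2/2}$ on $[0,\pi/2]$ give $1/4\le n\alpha^2\le0.35$. We use an $n\times n$ array of ancillas.

\emph{Columns.} Put $\ket{a_\pm}=(\cos\alpha\ket0\pm\sin\alpha\ket1)^{\otimes n}$. Since $\langle a_+|a_-\rangle=1/2$,
\[
(I-2\ket{a_+}\bra{a_+})(I-2\ket{a_-}\bra{a_-})\ket{a_+}=-\ket{a_-}.
\]
Prepare column $i$ in $\ket{a_+}$ and apply these two reflections, controlled on $y_i=-1$. Up to a sign, the array is now a product of $n$ identical rows
\[
\ket{r_y}=\bigotimes_i(\cos\alpha\ket0+y_i\sin\alpha\ket1).
\]

\emph{Rows.} Define $\beta_i\in(-\pi/2,\pi/2)$ by $\tan\beta_i=\tan(\alpha c_i)/\tan\alpha$. Convexity of the tangent gives $|\tan\beta_i|\le|c_i|$. Let $\ket{b_\pm}=\bigotimes_j(\cos\beta_j\ket0\mp i\sin\beta_j\ket1)$. The $j$th factor of $\langle b_\pm|r_y\rangle$ is $\cos\beta_j\cos\alpha\,(1\pm iy_j\tan(\alpha c_j))$. Therefore
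\[
\langle0^n|b_\pm\rangle\langle b_\pm|r_y\rangle=\gamma e^{\pm i\alpha\,c\cdot y},
\qquad\gamma=\prod_j\frac{\cos^2\beta_j\cos\alpha}{\cos(\alpha c_j)} .
\]
We have $\cos^2\beta_j\ge e^{-c_j^2}$ and $\cos^n\alpha\ge1/2$, so $1/(2e)\le\gamma\le1$.

Give each row a control qubit in the state $(e^{-i\alpha t}\ket0+e^{i\alpha t}\ket1)/\sqrt2$, a helper in $\ket0$ and a flag in $\ket0$. Apply three gates.
\begin{enumerate}
\item Flip the helper if the control is $\ket0$ and the row is $\ket{b_+}$.
\item Flip the helper if the control is $\ket1$ and the row is $\ket{b_-}$.
\item Flip the flag if the control is $\ket-$, the helper is $\ket1$ and the row is $\ket{0^n}$.
\end{enumerate}
The last condition has amplitude $i\gamma\sin(\alpha(c\cdot y-t))$. The rows are independent, so the number of flags is binomial with mean $n\gamma^2\sin^2(\alpha(c\cdot y-t))$. The angle has absolute value at most $2\alpha\sqrt n<\pi/2$. In this range $2|u|/\pi\le|\sin u|\le|u|$. Both bounds follow, since $4e^2\pi^2<300$.
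\end{proof}

\subsection{Proof of the Commutator Bound}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Since $\|H\|\le\sqrt n$, we may assume $|t|\le\sqrt n$. Put $\lambda=\lambda_{d+5}(6s)$ and $w=e^{-r^2/(4800\lambda)}$. Partition $[-\sqrt n,t]$ into at most $3\sqrt n/w$ intervals of length at most $w$. Fix one interval $J$, and let $P_J=[H\in J]$ and $P_+=[H\ge t+r]$.

Let $V$ be the meter of Lemma~\ref{lem:meter} centred at a point of $J$. Let $M$ count its flags, and let $\iota=V(\,\cdot\otimes\ket{0\cdots0})$. Set $F'=V(F\otimes I)V^\dagger$, so that $F=\iota^\dagger F'\iota$. For $k=\lceil r^2/600\rceil$,
\[
\|P_+FP_J\|\le\big\|[M<k]\iota P_+\big\|+\big\|[M\ge k]F'[M=0]\big\|+\big\|[M\ge1]\iota P_J\big\| .
\]
The meter preserves $y$. Hence the squares of the first and last terms are maxima, over the relevant $y$, of binomial probabilities.
\begin{itemize}
\item On the range of $P_+$, the mean of $M$ is at least $r^2/300$. By the Chernoff bound, the first term is at most $e^{-r^2/4800}\le w$.
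\item The operator $F'$ is a product projector conjugated by $UV^\dagger$. By Fact~\ref{fact:loc}, the second term is at most $e^{-k/\lambda}\le w$.
\item On the range of $P_J$, the mean of $M$ is at most $w^2$. So the third term is at most $w$.
\end{itemize}
The projectors $P_J$ are orthogonal. With $\Lambda_0=9600\lambda$ we obtain
\[
\|P_+F[H\le t]\|\le\Big(\sum_J\|P_+FP_J\|^2\Big)^{1/2}\le3w\sqrt{3\sqrt n/w}\le6n^{1/4}e^{-r^2/\Lambda_0}.
\]

For the commutator, let $E_j=[j\le H<j+1]$ and $F_k=\sum_jE_{j+k}FE_j$. Then $\|F_k\|=\max_j\|E_{j+k}FE_j\|\le1$. For $|k|\ge2$, the bound just proved and its adjoint give $\|F_k\|\le6n^{1/4}e^{-(|k|-1)^2/\Lambda_0}$. The commutator of $\lfloor H\rfloor$ with $F$ is $\sum_kkF_k$. Hence
\[
\|HF-FH\|\le2+\sum_k|k|\,\|F_k\|=O(\Lambda_0\log s).
\]
Take $\Lambda$ to be the larger of this bound and $\Lambda_0$.
\end{proof}

\subsection{The Jacobian of the Mean Map}

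\begin{lemma}\label{lem:lip}
There are $D,L=\polylog(s)$, both at least $1$, such that the mean map $\mu$ of every $(d,s)$-sampler and its truncation $f=\mu^{\le D}$ satisfy:
\begin{enumerate}
\item[(a)] $\E[((y-\mu(x))\cdot c)^2\mid x]\le L^2|c|^2$ for all $x$ and all $c\in\R^m$;
\item[(b)] $\|\mu-f\|_2\le1/n$;
\item[(c)] $\Lip(f)\le L$ and $\Lip(\mu)\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $D=\lceil\lambda_d(s)\ln(4s^3)\rceil$. Fact~\ref{fact:loc} gives $\|\mu-f\|_2^2\le4me^{-D/\lambda_d(s)}\le n^{-2}$, which is (b).

Let $\Lambda=\Lambda_{d+1}(2s)$. Fix $x$ and $S\subseteq[n]$, and replace the inputs in $S$ by uniform bits. These can be supplied as halves of Bell pairs, at the cost of one layer. Corollary~\ref{cor:state} then gives $\Var(y\cdot c)\le\Lambda^2|c|^2$. The case $S=\emptyset$ is (a), provided $L\ge\Lambda$.

Write $\E_S$ for the average over the bits in $S$. As a function of these bits, $\mu\cdot c$ also has variance at most $\Lambda^2|c|^2$. Its degree-one Fourier coefficients are $\E_S\partial_i\mu(x)\cdot c$ for $i\in S$. So the matrix with columns $\mathbf 1_{i\in S}\,\E_S\partial_i\mu(x)$ has norm at most $\Lambda$. Now put each $i$ in $S$ independently with probability $p$, and average. This yields
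\[
\|p\,T_{1-p}\nabla\mu(x)\|\le\Lambda\qquad\text{for all $x$ and all $p\in[0,1]$}.
\]

Let $b(x)=\sum_{k>D}\|\nabla\mu^{=k}(x)\|_F$. Then $\|b\|_2\le\sum_{k>D}\sqrt k\,\|\mu^{=k}\|_2\le n\|\mu-f\|_2\le1$. The matrix polynomial $p\mapsto p\,T_{1-p}\nabla f(x)$ has degree at most $D$ and norm at most $\Lambda+b(x)$ on $[0,1]$. Its derivative at $0$ is $\nabla f(x)$. By Fact~\ref{fact:markov}, $\Lip(f)\le2D^2(\Lambda+1)$. Also $\Lip(\mu-f)\le\|b\|_2\le1$. So $L=2D^2(\Lambda+1)+1$ works.
\end{proof}

\section{List Decoding for \texorpdfstring{\QAC}{QAC0} Channels}\label{sec:list}

We first state the result for classical samples.

\begin{theorem}\label{thm:list}
There is a classical algorithm that receives $\tau\in(0,1]$ and samples from an arbitrary distribution $P$ on $\cube n\times\cube m$. It runs in time $s^{\polylog(s)+O(1/\tau)}$ and outputs at most $8/\tau$ polynomials $g:\cube n\to\R^m$ of degree at most $D$. For each $(d,s)$-sampler $C$ with $\ov(P,Q_C)\ge\tau$, with probability at least $0.9$ some output satisfies
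\[
\|\mu_C-g\|_2^2\le\polylog(s)/\tau^4 .
\]
\end{theorem}

For a channel $\Psi$ and an input state $\varphi$, let $\Psi(\varphi)_a$ be the marginal on output qubit $a$.

\begin{theorem}\label{thm:channel}
There is an algorithm that receives $\tau\in(0,1]$ and access to an arbitrary $n\to m$ channel $\Phi$. It uses only non-adaptive product inputs and one-qubit measurements, and runs in time $s^{\polylog(s)+O(1/\tau)}$. It outputs at most $16/\tau$ tuples $(\hat\Psi_1,\dots,\hat\Psi_m)$ of linear maps from $n$ qubits to one qubit, each of Pauli degree $\polylog(s)$.

Let $\Psi$ be a channel of depth at most $d$ and size at most $s$ such that $\rho_\Phi$ and $\rho_\Psi$ have fidelity at least $\tau$. Then with probability at least $0.9$ some tuple satisfies
\[
\E_\varphi\sum_{a=1}^m\big\|\hat\Psi_a(\varphi)-\Psi(\varphi)_a\big\|_1^2\le\polylog(s)/\tau^4 ,
\]
where $\varphi$ is a product of independent Haar-random one-qubit states and $\|\cdot\|_1$ is the trace norm.
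\end{theorem}

We now describe the algorithm. Let $\cP$ be the space of $\R^m$-valued polynomials of degree at most $D$, with inner product $\ip\cdot\cdot$. Its dimension is $N\le m(n+1)^D$. Fix a convex set $\cK\subseteq\cP$ that satisfies
\begin{equation}\label{eq:K}
\{g:\|g\|_2^2\le m,\ \Lip(g)\le L\}\subseteq\cK\subseteq\{g:\|g\|_2^2\le m,\ \Lip(g)\le2L\}.
\end{equation}
For a positive semidefinite operator $Z$ on $\cP$, write $B\sim Z$ for a centred Gaussian element of $\cP$ with covariance $Z$. Define
\[
\|v\|_Z^2=\ip v{Zv}=\E_{B\sim Z}\ip vB^2,\qquad
\ell(Z)=\E_x\big\|\E_{B\sim Z}\nabla B(x)\nabla B(x)^{\mathsf T}\big\|.
\]
The function $\ell$ is subadditive and positively homogeneous, and $\ell(h\otimes h)=\Lip(h)^2$.

Given an estimate $g\in\cP$ and a sample $(x,y)$, define $v_{x,y}\in\cP$ by $\ip{v_{x,y}}B=(y-g(x))\cdot B(x)$ for all $B\in\cP$. For $R>0$ put
\[
\cost(Z)=\Tr Z+\frac{R\,\ell(Z)}{9L^2},\qquad
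\Omega_{g,R}(Z)=\E_{(x,y)\sim P}\min\Big(1,\frac{16\|v_{x,y}\|_Z^2}R\Big)-\frac\tau{16}\cost(Z).
\]
The function $\Omega_{g,R}$ is concave. Finally, set $R_0=10^9L^2D/\tau^3$, $\Delta=100\sqrt{R_0/\tau}$ and $k=\lceil8/\tau\rceil$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1:} \textsc{List-Decode}$(P,\tau)$
\begin{enumerate}
\item Generate $s^{O(1/\tau)}$ candidates independently. For each, start with $g=0$ and $R=m$, and repeat while $R\ge R_0$:
\begin{enumerate}
\item With probability $1/2$, leave $g$ unchanged. Otherwise find $Z\succeq0$ that maximizes $\Omega_{g,R}$ to within $\tau/16$, draw $B\sim Z$, and replace $g$ by the projection of $g+\frac{\tau\sqrt R}{5440}B$ onto $\cK$.
\item Replace $R$ by $(1-\tau/10^5)R$.
\end{enumerate}
\item Greedily choose a maximal set of candidates at pairwise distance at least $\Delta$. If it has fewer than $k$ members, output it.
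\item Otherwise take $k$ of its members. For each member $g$, estimate to within $\tau/8$ the probability under $P$ that $g(x)$ is strictly closer to $y$ than the values of the other $k-1$. Delete a candidate with the smallest estimate and return to step 2.
\end{enumerate}
\end{minipage}}
\end{center}

Appendix~\ref{app} shows that constructing $\cK$, and each execution of step 1(a), take time $\poly(N,s,1/\tau)$ and succeed with probability at least $0.99$.

\subsection{Analysis of the List-Decoding Algorithm}

Fix $C$ with $\ov(P,Q_C)\ge\tau$. Write $Q=Q_C$, $\mu=\mu_C$ and $f=\mu^{\le D}$. By Lemma~\ref{lem:lip}, $f\in\cK$. We begin with the concentration of pointwise inner products.

\begin{lemma}\label{lem:ip}
For $h:\cube n\to\R^m$ and $B\in\cP$,
\[
\E_x\big|h(x)\cdot B(x)-\ip hB\big|\le\frac\pi2\Big(3\sqrt D\,\Lip(h)\,\|B\|_2+\E_x\big|\nabla B(x)^{\mathsf T}h(x)\big|\Big).
\]
\end{lemma}

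\begin{proof}
The product rule on the cube is $\partial_i(h\cdot B)=\partial_ih\cdot B+h\cdot\partial_iB-2x_i\,\partial_ih\cdot\partial_iB$. Hence, pointwise,
\[
|\nabla(h\cdot B)|\le\|\nabla h\|\,|B|+|\nabla B^{\mathsf T}h|+2\|\nabla h\|\,\|\nabla B\|_F.
\]
Apply Fact~\ref{fact:poin}, Cauchy--Schwarz and the bound $\E\|\nabla B\|_F^2\le D\|B\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:honest}
Let $g\in\cK$ and $\delta=f-g$. For every $Z\succeq0$,
\[
\E_{(x,y)\sim Q}\|v_{x,y}-\delta\|_Z\le20L\sqrt{D\Tr Z}+2(\|\delta\|_2+1)\sqrt{\ell(Z)} .
\]
\end{lemma}

\begin{proof}
Let $h=\mu-g$. Then $\Lip(h)\le3L$ and $\|h\|_2\le\|\delta\|_2+1$. For $B\in\cP$ we have $\ip hB=\ip\delta B$, so
\[
\ip{v_{x,y}-\delta}B=(y-\mu(x))\cdot B(x)+\big(h(x)\cdot B(x)-\ip hB\big).
\]
We bound the root mean square over $B\sim Z$ of each summand, on average over $(x,y)$. By Lemma~\ref{lem:lip}(a), the first contributes at most $L\sqrt{\Tr Z}$.

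For fixed $x$, the second summand is a centred Gaussian. Its root mean square is therefore $\sqrt{\pi/2}$ times its mean absolute value. By Cauchy--Schwarz, $\E_B\E_x|\nabla B^{\mathsf T}h|\le\|h\|_2\sqrt{\ell(Z)}$. So by Lemma~\ref{lem:ip} the second summand contributes at most
\[
(\pi/2)^{3/2}\big(9L\sqrt{D\Tr Z}+\|h\|_2\sqrt{\ell(Z)}\big).
\]
Add the two bounds and use $(\pi/2)^{3/2}<2$.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Let $g\in\cK$, $R\ge R_0$ and $R/2\le\|f-g\|_2^2\le R$. Let $Z$ maximize $\Omega_{g,R}$ to within $\tau/16$. Then with probability at least $1/10$ over $B\sim Z$, the updated estimate $g'$ satisfies $\|f-g'\|_2^2\le(1-\tau/87040)R$.
\end{lemma}

\begin{proof}
Let $\delta=f-g$ and $Z_\delta=\delta\otimes\delta/R$. Since $\Lip(\delta)\le3L$, we have $\cost(Z_\delta)\le2$. Also $\|\delta\|_{Z_\delta}=\|\delta\|_2^2/\sqrt R\ge\sqrt R/2$. Comparing $Z$ with $0$ gives $\cost(Z)\le17/\tau$.

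For $Z'\in\{Z,Z_\delta\}$, Lemma~\ref{lem:honest} now gives
\[
\E_Q\|v_{x,y}-\delta\|_{Z'}\le\sqrt{17/\tau}\,L\,(20\sqrt D+12)\le132L\sqrt{D/\tau}\le\frac\tau8\cdot\frac{\sqrt R}{16}.
\]
Call $(x,y)$ \emph{good} if $\|v_{x,y}-\delta\|_{Z'}\le\sqrt R/16$ for both choices of $Z'$. By Markov's inequality, the other pairs have $Q$-mass at most $\tau/4$. So the good pairs have mass at least $3\tau/4$ under $\min(P,Q)$, and hence under $P$.

Suppose that $\|\delta\|_Z\le\sqrt R/16$. Every good pair then has $\|v_{x,y}\|_Z\le\sqrt R/8$ and $\|v_{x,y}\|_{Z_\delta}\ge\sqrt R/4$. Passing from $Z$ to $Z+Z_\delta$ raises its term in $\Omega_{g,R}$ from at most $1/4$ to $1$. The term of no other pair decreases. Thus
\[
\Omega_{g,R}(Z+Z_\delta)-\Omega_{g,R}(Z)\ge\frac{9\tau}{16}-\frac{2\tau}{16}>\frac\tau{16},
\]
which contradicts the choice of $Z$. So $\|\delta\|_Z>\sqrt R/16$.

It follows that $\ip\delta B\ge\sqrt R/16$ with probability at least $0.15$. By Markov's inequality, $\|B\|_2^2\le340/\tau$ with probability at least $0.95$. When both events occur, the step size $\eta=\tau\sqrt R/5440$ gives
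\[
\|\delta-\eta B\|_2^2\le R-\frac{\eta\sqrt R}8+\frac{340\eta^2}\tau=\Big(1-\frac\tau{87040}\Big)R .
\]
Projection onto $\cK$ does not increase the distance to $f\in\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
\emph{Step 1.} Initially $\|f-g\|_2^2\le R$. Each round preserves this inequality with probability at least $1/25$. Indeed, if $\|f-g\|_2^2<R/2$ it suffices to leave $g$ unchanged, and otherwise Lemma~\ref{lem:step} applies. There are $O(\log(s)/\tau)$ rounds. So with probability $0.99$, one of the $s^{O(1/\tau)}$ candidates, say $g^*$, has $\|f-g^*\|_2^2\le R_0$. It then has $\|\mu-g^*\|_2^2\le R_0+1$.

\emph{Steps 2 and 3.} Use enough samples that all estimates are accurate with probability $0.99$. We claim that $g^*$ is then never deleted. Suppose it is among the $k$ chosen members. Let $g$ be another member and put $b=g^*-g$. Then $\Lip(b)\le4L$ and $\|b\|_2\ge\Delta$. Lemma~\ref{lem:ip} with $h=B=b$ gives $\E\big||b|^2-\|b\|_2^2\big|\le26L\sqrt D\,\|b\|_2$. Hence
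\[
\Pr_x\big[|b(x)|\le\Delta/2\big]\le35L\sqrt D/\Delta .
\]
Next,
\[
|y-g(x)|^2-|y-g^*(x)|^2=|b(x)|^2+2(y-g^*(x))\cdot b(x).
\]
This is positive whenever
\[
|b(x)|>\frac\Delta2,\qquad|\mu(x)-g^*(x)|\le\frac\Delta8,\qquad|(y-\mu(x))\cdot b(x)|\le\frac\Delta8|b(x)| .
\]
By Lemma~\ref{lem:lip}(a) and a union bound over $g$, one of these conditions fails with $Q$-probability at most
\[
\frac{35kL\sqrt D}\Delta+\frac{64(R_0+1)}{\Delta^2}+\frac{64kL^2}{\Delta^2}\le\frac\tau2 .
\]
So $g^*$ is strictly closest with $P$-probability at least $\tau/2$, and its estimate is at least $3\tau/8$. Some member is strictly closest with probability at most $1/k\le\tau/8$, and its estimate is at most $\tau/4$. This proves the claim.

The output has at most $k-1\le8/\tau$ members. By maximality, one of them is within $\Delta$ of $g^*$. Its distance from $\mu$ is $O(L\sqrt D/\tau^2)$. Each execution of step 3 deletes a candidate, which gives the time bound.
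\end{proof}

\subsection{From Samples to Channels}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
For $w\in\cube2$ let $t_w=(w_1,w_2,w_1w_2)$, and let $\varphi_w$ be the pure state with Bloch vector $t_w/\sqrt3$. The operators $\varphi_w/2$ form a measurement. On a state with Bloch vector $r$, its outcome satisfies $\E t_w=r/\sqrt3$.

Draw $x\in(\cube2)^n$ uniformly and apply $\Phi$ to $\varphi_x=\bigotimes_i\varphi_{x_i}$. Measure each output qubit as above, and record the vectors $t_w$ as $y\in\cube{3m}$. Let $P$ be the law of $(x,y)$. The same law results from measuring $\rho_\Phi$, using $\{\varphi_w^{\mathsf T}/2\}$ on the reference qubits.

With $\Psi$ in place of $\Phi$, this experiment is a sampler $C$ of depth $d+O(1)$ and size $O(s)$. By \eqref{eq:ov}, $\ov(P,Q_C)\ge\tau/2$. The vector $\sqrt3\mu_C(x)$ lists the Bloch vectors of the states $\Psi(\varphi_x)_a$. Apply Theorem~\ref{thm:list}.

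For a Pauli string $\sigma$, the function $x\mapsto\Tr(\sigma\varphi_x)$ is $3^{-|\sigma|/2}$ times a character of degree at least $|\sigma|$. Each character arises exactly once in this way. So each coordinate of $\sqrt3g$ equals $x\mapsto\Tr(A\varphi_x)$ for a unique Hermitian $A$ of Pauli degree at most $\deg g$. Use these observables as the Bloch coordinates of the trace-preserving maps $\hat\Psi_a$. Every Hermitian $A=\sum_\sigma\hat A(\sigma)\sigma$ satisfies
\[
\E_x\Tr(A\varphi_x)^2=\sum_\sigma3^{-|\sigma|}\hat A(\sigma)^2=\E_\varphi\Tr(A\varphi)^2 .
\]
The trace norm of the difference of two Hermitian unit-trace $2\times2$ matrices is the distance between their Bloch vectors. Hence the error in the theorem equals $3\|g-\mu_C\|_2^2$.
\end{proof}

\section{Agnostic Learning with Many Outputs}\label{sec:agn}

\subsection{Boolean Functions under the Exact-Match Loss}

Let $\mathcal F_{d,s}$ be the class of maps $F:\cube n\to\cube m$ for which some $(d,s)$-sampler satisfies $\Pr[y_a=F_a(x)\mid x]\ge2/3$ for all $x$ and $a$.

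\begin{theorem}\label{thm:fun}
There is a classical algorithm that receives $\ve\in(0,1)$ and samples from any distribution $P$ on $\cube n\times\cube m$ whose first marginal is uniform. It runs in time $s^{\poly(\log s,1/\ve)}$. With probability at least $2/3$ it outputs a function $h$, computable in the same time, such that
\[
\Pr_P[h(x)\ne y]\le\min_{F\in\mathcal F_{d,s}}\Pr_P[F(x)\ne y]+\ve .
\]
\end{theorem}

\begin{proof}
Let $F$ be optimal and put $\mathrm{opt}=\Pr_P[F(x)=y]$. We may assume $\mathrm{opt}\ge\ve$. Let $\eta=\ve/8$.

\emph{Finding a centre.} Fan-out of width $\polylog(s)$ has exact circuits of constant depth and size $\poly(s)$ \cite{GMW}. With such fan-out gates, majority on $O(\log s)$ bits can be computed exactly in constant depth \cite{TT}. Taking bitwise majorities of $O(\log s)$ runs, we obtain a sampler $C$ of constant depth and size $\poly(s)$ that outputs all of $F(x)$ except with probability $1/(4s^2)$. Then $\|F-\mu_C\|_2\le1/n$ and $\ov(P,Q_C)\ge\ve/2$.

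By Theorem~\ref{thm:list}, applied with the parameters of $C$, the list contains a $g$ for which $r=F-g$ satisfies $\|r\|_2^2\le K$. Here $K=\polylog(s)/\ve^4$ and $K\ge1$. Lemma~\ref{lem:lip}(b) gives $\|r^{>D}\|_2\le2/n$, so
\begin{equation}\label{eq:inf}
\sum_S|S|\,|\hat r(S)|^2\le DK+4\le5DK .
\end{equation}
The algorithm performs the following steps for every member of the list. We analyse them for this $g$.

\emph{Smoothing.} Let $\beta=\ln(1/\eta)$ and $\kappa(u,u')=e^{-\beta|u-u'|^2}$. This kernel is positive definite. So $\kappa(u,u')=\ip{\phi(u)}{\phi(u')}$ for unit vectors $\phi(u)$ in a real Hilbert space. Let $\rho=1-\eta/(10\beta DK)$. Let $z\in\cube n$ have independent bits of mean $\rho$, and let $x'=xz$ be the coordinatewise product. Define
\[
W(x')=\E\big[\phi(y-g(x))\mid x'\big].
\]
This is $T_\rho$ applied to a function of norm at most $1$. From samples $(x_j,y_j)$ for $j\le J$, form
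\[
\hat W(x')=\sum_{|S|\le q}\rho^{|S|}\chi_S(x')\cdot\frac1J\sum_j\chi_S(x_j)\,\phi(y_j-g(x_j)).
\]
By Parseval, the expectation of $\|\hat W-W\|_2^2$ over the samples is at most $\rho^{2q}+(n+1)^q/J$. Take $q=O(\log(1/\eta)/(1-\rho))$ and $J=O((n+1)^q/\eta^2)$. Then $\|\hat W-W\|_2\le\eta$ with probability $0.99$. Inner products $\ip{\hat W(x')}{\phi(u)}$ can be computed from $\kappa$.

\emph{The hypothesis.} Given $x'$, enumerate the strings $y'$ within Hamming distance $K/\eta$ of $\sign g(x')$. Among the vectors $u=y'-g(x')$, let $u^*(x')$ maximize $\ip{\hat W(x')}{\phi(u)}$. Set
\[
h_z(x)=\sign\big(g(x)+u^*(xz)\big).
\]
Each coordinate where $F$ and $\sign g$ differ adds at least $1$ to $|r|^2$. So $r(x')$ is among the enumerated vectors except with probability $\eta$. Likewise, $h_z(x)\ne y$ implies $|y-g(x)-u^*(x')|\ge1$, and then the kernel value is at most $\eta$. Therefore
\begin{align*}
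\Pr_{P,z}[h_z(x)=y]&\ge\E\ip{W(x')}{\phi(u^*(x'))}-\eta
\ge\E\ip{W(x')}{\phi(r(x'))}-4\eta\\
&\ge\mathrm{opt}-\beta\,\E|r(x)-r(x')|^2-4\eta\ge\mathrm{opt}-5\eta .
\end{align*}
The third inequality keeps only the event $y=F(x)$. The last uses $\E|r(x)-r(x')|^2\le2(1-\rho)\cdot5DK$, which follows from \eqref{eq:inf}.

With probability at least $\eta$, a random $z$ gives agreement at least $\mathrm{opt}-6\eta$. Draw $O(1/\eta)$ strings $z$ for each $g$ in the list. Estimate the agreement of each resulting hypothesis to within $\eta$, and return the best one. Its agreement is at least $\mathrm{opt}-8\eta$.
\end{proof}

\subsection{Phase States and Diagonal Unitaries}

Let $\mathcal D_{d,s}$ be the class of diagonal $n$-qubit unitaries implemented cleanly in depth at most $d$ and size at most $s$, where $n\ge2$. For $\phi:\cube n\to\mathbb C$ write $\ket\phi=2^{-n/2}\sum_x\phi(x)\ket x$. If $U=\operatorname{diag}(u)$, then $U\ket+^{\otimes n}=\ket u$.

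\begin{theorem}\label{thm:phase}
There is a quantum algorithm that receives $\ve\in(0,1)$ and copies of an arbitrary $n$-qubit state $\rho$. It runs in time $s^{\poly(\log s,1/\ve)}$. With probability at least $2/3$ it outputs a classical description of a unit vector $\ket\phi$ such that
\[
\bra\phi\rho\ket\phi\ge\sup_{\operatorname{diag}(u)\in\mathcal D_{d,s}}\bra u\rho\ket u-\ve .
\]
From this description, $\ket\phi$ can be prepared to trace distance $\ve$ within the same time bound.
\end{theorem}

The \emph{derivatives} of $u$ are $F_a(x)=\overline{u(x^{a\to1})}\,u(x^{a\to-1})$. The first lemma estimates them. The second turns the estimates into a spanning set.

\begin{lemma}\label{lem:der}
From copies of $\rho$, one can compute $O(1/\tau)$ tuples $(G_1,\dots,G_n)$ in time $s^{\polylog(s)+O(1/\tau)}$. Each $G_a$ has modulus $1$, does not depend on $x_a$, and can be evaluated in time $s^{\polylog(s)}$. If $\operatorname{diag}(u)\in\mathcal D_{d,s}$ and $\bra u\rho\ket u\ge\tau$, then with probability at least $0.9$ some tuple satisfies $\sum_a\|G_a-F_a\|_2^2\le\polylog(s)/\tau^4$.
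\end{lemma}

\begin{proof}
Apply $U$ to $\ket x$ with qubit $a$ replaced by $\ket+$. The expectations of $X$ and $Y$ on that qubit are $\operatorname{Re}F_a(x)$ and $\operatorname{Im}F_a(x)$. By Fact~\ref{fact:loc}, there is $D_0=\polylog(s)$ with $\sum_a\|F_a^{>D_0}\|_2^2\le1$. Choose $p=2^{-j}$ in the interval $(1/(4D_0),1/(2D_0)]$.

For each $a$ draw $j+1$ uniform bits. Put $a$ in $S$ if the first $j$ bits equal $1$, and call the last bit $b_a$. Measure one copy of $\rho$ as follows.
\begin{itemize}
\item For $a\notin S$, measure $Z$ to get $x_a$, and let $y_a$ be a fresh uniform bit.
\item For $a\in S$, measure $X$ if $b_a=1$ and $Y$ otherwise to get $y_a$, and let $x_a$ be a fresh uniform bit.
\end{itemize}
Regard $x$ and the drawn bits as the input, and $y$ as the output. For the state $\ket u$, the input is uniform. Since $U$ is diagonal, $y$ can then be generated by applying $U$ to $\ket{x_{S^c}}\ket+^{\otimes S}$ and measuring. This is a sampler of depth $d+O(1)$, with size and input length $\poly(s)$. By \eqref{eq:ov}, its overlap with our data is at least $\tau/2$. Theorem~\ref{thm:list} gives a $g$ within squared distance $K=\polylog(s)/\tau^4$ of its mean map $\mu$.

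Define
\[
\tilde G_a(x)=\E[g_a\mid x,\,a\in S,\,b_a=1]+i\,\E[g_a\mid x,\,a\in S,\,b_a=-1],
\]
where the averages are over uniform inputs. These can be computed from the coefficients of $g$. The same expression for $\mu$ equals $T_{1-p}F_a$. The two conditioning events are disjoint and have probability $p/2$ each. By Jensen's inequality, $\sum_a\|\tilde G_a-T_{1-p}F_a\|_2^2\le2K/p$.

Delete the terms of $\tilde G_a$ that contain $x_a$ or have degree above $D_0$. Multiply each remaining term of degree $k$ by $(1-p)^{-k}\le2$. The total squared distance to $(F_a)_a$ is now at most $8K/p+1$. Finally, replace each value by a nearest point of the unit circle. This at most doubles its distance to $F_a(x)$.
\end{proof}

The next proof dominates a walk with phases by the walk without them. The same comparison underlies spectral algorithms for unique games \cite{Kol,ABS}.

\begin{lemma}\label{lem:span}
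Let $(G_a)_a$ be as in Lemma~\ref{lem:der}, with $\sum_a\|G_a-F_a\|_2^2\le K$, and let $\eta\in(0,1)$. One can sample $J=O(n^{K/\eta^2}/\eta^2)$ functions $k_j:\cube n\to\mathbb C$ with $|k_j|\le e$. Each can be evaluated with $\poly(n,\log J)$ calls to the $G_a$. With probability at least $0.98$, there is $\alpha\in\mathbb C^J$ such that $|\alpha|\le\eta$ and $\|\sum_j\alpha_jk_j-u\|_2\le2\eta$.
\end{lemma}

\begin{proof}
Let $x^{\oplus a}$ be $x$ with bit $a$ flipped. Define a Hermitian unitary $S_a$ by
\[
(S_a\psi)(x)=\begin{cases}G_a(x)\,\psi(x^{\oplus a})&\text{if }x_a=-1,\\ \overline{G_a(x)}\,\psi(x^{\oplus a})&\text{if }x_a=1.\end{cases}
\]
The operator $\cH=\sum_a(I-S_a)$ is positive semidefinite, and $\bra u\cH\ket u=\frac12\sum_a\|G_a-F_a\|_2^2\le K$. So $u_0=[\cH\le K/\eta^2]u$ satisfies $\|u-u_0\|_2\le\eta$. Put $t=\frac12\ln n$ and $\psi=e^{t\cH}u_0$. Then $\|\psi\|_2^2\le n^{K/\eta^2}$.

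Run independent rate-one Poisson clocks on $[0,t]$, one for each $a$. Multiply the operators $S_a$ in the order in which the clocks ring. The expectation of this product is $e^{-t\cH}$. The product maps $\psi$ to $x\mapsto\theta(x)\psi(xz)$, where $|\theta(x)|=1$ and $z_a=\pm1$ is the parity of the number of rings of clock $a$. The string $z$ has probability $2^{-n}\prod_a(1+z_a/n)$.

To sample one function $k$, draw $x'$ uniformly. For each clock, draw one trajectory conditioned on even parity and one conditioned on odd parity. To evaluate $k$ at $x$, select the trajectories with parities $z=xx'$, compute their $\theta(x)$, and return
\[
k(x)=\theta(x)\prod_a(1+x_ax'_a/n).
\]
Then $|k|\le e$ and $\E[\psi(x')k(x)]=(e^{-t\cH}\psi)(x)=u_0(x)$.

Take $J$ independent samples and put $\alpha_j=\psi(x'_j)/J$. Then
\[
\E|\alpha|^2=\|\psi\|_2^2/J,\qquad\E\Big\|\sum_j\alpha_jk_j-u_0\Big\|_2^2\le e^2\|\psi\|_2^2/J .
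\]
For $J$ as stated, Markov's inequality shows that both quantities are at most $\eta^2$ with probability $0.99$. With probability $0.99$, every trajectory has $O(\log(nJ))$ rings. If this fails, set all $k_j$ to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Let $\eta$ be a small constant multiple of $\ve$, and let $\mathrm{opt}$ be the supremum. Apply Lemma~\ref{lem:der} with $\tau=\ve/2$, and apply Lemma~\ref{lem:span} to every tuple. Write $\phi_\alpha=\sum_j\alpha_jk_j$. Over all tuples and all $\alpha\ne0$, maximize
\[
\frac{\bra{\phi_\alpha}\rho\ket{\phi_\alpha}}{\|\phi_\alpha\|_2^2+|\alpha|^2}.
\]
This is a generalized eigenvalue problem whose denominator matrix is at least the identity. So it can be solved to within $O(\eta)$ from estimates of $\langle k_i|k_j\rangle$ and $\bra{k_i}\rho\ket{k_j}$ that are accurate to $\eta/J$. The first numbers are estimated by sampling $x$. The second are the expectations in $\rho$ of
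\[
\operatorname{diag}(k_j)\,(\ket+\bra+)^{\otimes n}\operatorname{diag}(k_i)^\dagger.
\]
These operators have block encodings with normalization $e^2$, obtained by computing $k_i$ and $k_j$ reversibly. So Hadamard tests estimate them.

If the best estimated value is below $\ve/2$, output $\ket+^{\otimes n}$. Otherwise output $\ket{\phi_\alpha}$, normalized. Its fidelity with $\rho$ is at least the quotient.

If $\mathrm{opt}\le\ve$, every output is correct. Otherwise fix $u$ with fidelity at least $\mathrm{opt}-\eta$. The vector $\alpha$ of Lemma~\ref{lem:span} has quotient at least $\mathrm{opt}-O(\eta)$, so the output is correct in this case too.

For the preparation, note that $|\phi_\alpha(x)|\le e\sqrt J|\alpha|$. A quotient of $\Omega(\ve)$ implies $\|\phi_\alpha\|_2^2=\Omega(\ve|\alpha|^2)$. Hence a controlled rotation and a postselection, applied to $\ket+^{\otimes n}$, produce the state with probability $\Omega(\ve/J)$.
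\end{proof}

\begin{corollary}\label{cor:diag}
Given $\ve\in(0,1)$ and copies of the Choi state of an arbitrary $n\to n$ channel $\Phi$, one can find in quantum time $s^{\poly(\log s,1/\ve)}$, with probability at least $2/3$, a description of a pure state $\sigma$ such that
\[
\|\rho_\Phi-\sigma\|_F\le\inf_{U\in\mathcal D_{d,s}}\|\rho_\Phi-\rho_U\|_F+\ve .
\]
The state $\sigma$ represents a diagonal operator, which need not be unitary.
\end{corollary}

\begin{proof}
Let $W\ket x=\ket x\ket x$. The Choi vector of $\operatorname{diag}(u)$ is $W\ket u$. Apply a CNOT to each pair of corresponding qubits of $\rho_\Phi$, and measure the second register. Keep the first register if the outcome is zero, and otherwise replace it by the maximally mixed state. This prepares $\rho=W^\dagger\rho_\Phi W+cI$ for a scalar $c\ge0$.

Apply Theorem~\ref{thm:phase} to $\rho$ with accuracy $\ve^2/2$, and output $\sigma=W\ket\phi\bra\phi W^\dagger$. The term $cI$ shifts all fidelities equally. Every pure state $\sigma$ satisfies $\|\rho_\Phi-\sigma\|_F^2=\Tr\rho_\Phi^2+1-2\Tr(\rho_\Phi\sigma)$. So the squared distance exceeds its infimum over $\mathcal D_{d,s}$ by at most $\ve^2$.
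\end{proof}

\begin{thebibliography}{WLKD25}\small
\bibitem[ABS15]{ABS} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 2015.
\bibitem[ADGO25]{ADGO} S. Arunachalam, A. Dutt, A. Gheorghiu and M. de Oliveira. Learning depth-3 circuits via quantum agnostic boosting. arXiv:2509.14461.
\bibitem[ADKL25]{ADKL} A. Arulandu, I. Diakonikolas, D. Kane and J. Li. Agnostic product mixed state tomography via robust statistics. Preprint, 2025.
\bibitem[ADOY25]{ADOY} A. Anshu, Y. Dong, F. Ou and P. Yao. On the computational power of QAC$^0$ with barely superlinear ancillae. arXiv:2410.06499.
\bibitem[AM23]{AM} A. Anshu and T. Metger. Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations. \emph{Quantum}, 2023.
\bibitem[BL08]{BL} L. Ben Efraim and F. Lust-Piquard. Poincar\'e type inequalities on the discrete cube and in the CAR algebra. \emph{Probab. Theory Related Fields} 141, 2008.
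\bibitem[CSV17]{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem[DOY25]{DOY} Y. Dong, F. Ou and P. Yao. Linear-size QAC$^0$ channels: learning, testing and hardness. arXiv:2510.00593.
\bibitem[GGJ26]{GGJ} L. Gretta, M. Gupta and M. R. Joshi. Parity $\notin$ QAC$^0$ $\iff$ QAC$^0$ is Fourier-concentrated. arXiv:2604.02793.
\bibitem[GMV26]{GMV} D. Grier, J. Morris and F. Vasconcelos. How OpenAI proved Parity $\notin$ QAC$^0$ and the state of quantum circuit complexity. arXiv:2612.13040.
\bibitem[GMW26]{GMW} D. Grier, J. Morris and K. Wu. QAC$^0$ contains TC$^0$ (with many copies of the input). arXiv:2601.03243.
\bibitem[HLB+24]{HLB} H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau and J. R. McClean. Learning shallow quantum circuits. arXiv:2401.10095.
\bibitem[Jer26]{Jer} F. G. Jeronimo. An exponential lower bound for parity in QAC$^0$. arXiv:2612.35356.
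\bibitem[KKK19]{KKK} S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\bibitem[Kol11]{Kol} A. Kolla. Spectral algorithms for unique games. \emph{Computational Complexity}, 2011.
\bibitem[KSS94]{KSS} M. Kearns, R. Schapire and L. Sellie. Toward efficient agnostic learning. \emph{Machine Learning}, 1994.
\bibitem[NPVY24]{NPVY} S. Nadimpalli, N. Parham, F. Vasconcelos and H. Yuen. On the Pauli spectrum of QAC$^0$. arXiv:2311.09631.
\bibitem[Ope26]{OAI} OpenAI. Product-projection localization and the QAC$^0$ parity lower bound. Preprint, github.com/openai/math, 2026.
\bibitem[RY20]{RY} P. Raghavendra and M. Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.
\bibitem[TT16]{TT} Y. Takahashi and S. Tani. Collapse of the hierarchy of constant-depth exact quantum circuits. \emph{Computational Complexity}, 2016.
\bibitem[VH24]{VH} F. Vasconcelos and H.-Y. Huang. Learning shallow quantum circuits with many-qubit gates. arXiv:2410.16693.
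\bibitem[WLKD24]{WLKD} C. Wadhwa, L. Lewis, E. Kashefi and M. Doosti. Agnostic process tomography. Preprint, 2024.
\end{thebibliography}

\appendix
\section{Solving the Convex Programs}\label{app}

Every $B\in\cP$ satisfies $|B(x)|\le\sqrt N\|B\|_2$ and $\|\nabla B(x)\|_F\le\sqrt{nN}\|B\|_2$. Consider the three integrands
\[
\|\nabla g(x)\|^2,\qquad\big\|\E_{B\sim Z}\nabla B(x)\nabla B(x)^{\mathsf T}\big\|,\qquad\min\big(1,16\|v_{x,y}\|_Z^2/R\big).
\]
The first is convex in $g$, the second is convex in $Z$, and the third is concave in $Z$. Restrict to $\|g\|_2^2\le m$, to $Z\succeq0$ with $\Tr Z\le17/\tau$, and to $1\le R\le m$. On these domains each integrand is efficiently computable, and its size and Lipschitz constant are $\poly(N,s,1/\tau)$. The domains have dimension at most $N^2$. By Hoeffding's inequality and a union bound over a net, $\poly(N,s,1/\tau)$ samples make the empirical means uniformly accurate to any fixed inverse polynomial, with probability $0.99$. The first two means use uniform points drawn by the algorithm. The third uses samples from $P$.

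Let $\cK$ be the set of $g$ with $\|g\|_2^2\le m$ for which the empirical mean of $\|\nabla g(x)\|^2$ is at most $2L^2$. Uniform accuracy $L^2$ gives \eqref{eq:K}. Since $\Omega_{g,R}(Z)<0=\Omega_{g,R}(0)$ when $\Tr Z>17/\tau$, the restriction on $Z$ does not change the maximum.

The ellipsoid method maximizes the empirical objective, and computes projections onto $\cK$, to inverse-polynomial accuracy in time $\poly(N,s,1/\tau)$. The error of the projection is absorbed by the gap between the constant $87040$ in Lemma~\ref{lem:step} and the constant $10^5$ in Algorithm~1.

\end{document}
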